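# Fusion Moves for Weighted Independent Set: A Quasi-Polynomial Approximation Scheme from Bipartite Separators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent sets can be fused optimally by one minimum cut, because their union induces a bipartite graph. We show that an assumption on these bipartite graphs alone yields an approximation scheme for arbitrary weights. If every bipartite induced subgraph of an $n$-vertex graph has a strongly sublinear balanced separator, then a $(1-\varepsilon)$-approximate maximum-weight independent set can be found in deterministic time $n^{(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}}$. This is the assumption behind the standard local-search scheme for unit weights, and it allows the graph itself to be an expander. The same guarantee follows for minimum-weighted vertex-cover. In particular, both problems have quasi-polynomial approximation schemes on graphs with no induced $K_{t,t}$ and no induced subdivision of a fixed subcubic graph, including theta-free graphs.

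## 1 Introduction

We ask how close *fusion moves* can get to a global optimum. Delong, Veksler and Boykov [1] reduced the best crossover of two multi-model labelings to minimum-weighted vertex-cover, which they solve exactly when the graph is bipartite. Like other fusion methods [2, 3], their algorithm repeats this step over many proposals. It has no guarantee relative to the optimum, and for non-bipartite vertex-cover the guarantee they cite is a factor of 2.

We study fusion for weighted vertex-cover and its complement, weighted independent set, where optimized crossover originated [2]. Our only assumption is that the graph induced by any *two* independent sets has small separators. Under this assumption we give a fusion algorithm that comes within a factor $1\pm\varepsilon$ of the optimum in quasi-polynomial time, for every fixed $\varepsilon$. Such an algorithm is called a QPTAS.

For unit weights, this assumption is all that is needed for local search with small swaps to be an approximation scheme [4, 5]. With weights, small swaps fail even on a star: a heavy center blocks a much heavier crowd of light leaves. The usual remedy is to cut the entire instance along separators [6, 7]. Our assumption provides no such cuts. In the line graph of an expander, for example, two independent sets induce only paths and cycles, yet the graph has no small separator.

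Our approach leaves the heavy vertices uncut. We divide the light vertices into well-connected clusters, and solve each cluster recursively for every short list of heavy vertices to be avoided. The main lemma says that short lists suffice. If they did not, the clusters would contain enough paths between heavy vertices to form a *bipartite* induced subgraph without small separators. We then run local search on the heavy vertices, and each move fuses the current solution with the stored ones. Exact fusion lets a move take just the useful part of a stored solution, so errors elsewhere in that solution cannot hide a small gain.

Section 2 states the result and compares it with earlier work. Section 3 develops the fusion subproblem. Section 4 gives the algorithm and applies it to vertex-cover and to graphs with an excluded induced subdivision. Section 5 lists what remains open.

## 2 The Objective and Its Fusion Graphs

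Let $G=(V,\mathcal E)$ have $n\ge2$ vertices with rational weights $w_v\ge0$. A *solution* is an independent set, and $\mathrm{opt}(U)$ is the largest weight of a solution contained in $U\subseteq V$. We write $N(X)$ for the vertices with a neighbor in $X$, and $N[X]=X\cup N(X)$.

In multi-model estimation, a vertex can stand for a candidate model with a fixed set of inliers. Its weight is its likelihood gain minus its model penalty, and candidates that share an inlier are adjacent. This is the objective of [1] when a selected model must take all of its inliers. We do not treat the general facility location objective of [1].

For solutions $A$ and $B$, the *fusion graph* $G[A\cup B]$ is bipartite. Let FUSE$(A,B)$ be a heaviest solution inside $A\cup B$. It is the complement of a minimum-weighted vertex-cover of the fusion graph, so one minimum cut computes it.

**Definition 1.** *$G$ is $(\kappa,\delta)$-pair-separable if every bipartite induced subgraph, say on $s$ vertices, has at most $\kappa s^{1-\delta}$ vertices whose removal leaves components of at most $2s/3$ vertices each.*

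**Theorem 1.** *Fix $\kappa\ge1$ and $0<\delta\le1$. Given a weighted $(\kappa,\delta)$-pair-separable graph and $0<\varepsilon<1/2$, a deterministic algorithm finds a solution of weight at least $(1-\varepsilon)\,\mathrm{opt}(V)$. Its running time is $n^{(\varepsilon^{-1}\log n)^{O(1/\varepsilon)}}$ times a polynomial in the encoding length of the weights.*

**Related Work on Maximizing $w$.** Chan and Har-Peled [4] analyzed local search through the bipartite graph between a local and a global optimum. Mustafa and Ray [5] did the same for hitting sets. Both analyses concern unit weights.

Several pair-separable classes have weighted algorithms of their own. Pseudo-disk graphs, whose fusion graphs are planar, have a QPTAS when given by polygons [6]. Claw-free graphs, whose fusion graphs have degree at most two, are solved by matching methods [8]. Even-hole-free graphs, whose fusion graphs are forests, are solved in quasi-polynomial time through tree decompositions [9]. Theorem 1 gives one approximation scheme for all three, without a representation or structure theorem.

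The closest general result is the QPTAS of Bonnet and Chang [7]. It requires every induced subgraph, bipartite or not, to have a separator that is strongly sublinear in its number of edges. This excludes line graphs of expanders. Chudnovsky et al. [10] allow line graphs but exclude a fixed subdivided claw, which rules out even large grids. Both results allow large induced bicliques, which we do not, so neither is contained in Theorem 1. As far as we know, no approximation scheme was known for pair-separable graphs, or even for theta-free graphs.

**Sparsity.** A *depth-$\ell$ minor* is a minor whose branch sets have radius at most $\ell$.

**Theorem 2 ([11]).** *For fixed $\kappa,\delta$ there is a polynomial $\nabla$ with the following property. If every $s$-vertex subgraph of $F$ has a balanced separator of size at most $\kappa s^{1-\delta}$, then every depth-$\ell$ minor of $F$ has at most $\nabla(\ell)$ times as many edges as vertices.*

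This applies to every bipartite induced subgraph of $G$. We take $\nabla$ to have positive integer coefficients and put $d=\nabla(0)$. A *mixture in $U$* is a convex combination of indicator vectors of solutions in $U$, the empty solution included.

**Lemma 1.** *For mixtures $x,y$ in $U$, summing over ordered pairs of adjacent vertices,*
$$\sum_{u\sim v}x_u\,y_v\min(w_u,w_v)\le 2d\cdot\mathrm{opt}(U).$$

*Proof.* By linearity, assume $x,y$ indicate solutions $A,B$. Let $A_s,B_s$ be their vertices of weight at least $s$. There are at most $d(|A_s|+|B_s|)$ edges between $A_s$ and $B_s$. Integrate over $s>0$. □

**Conventions.** We prove the ratio $1-3\varepsilon$, which suffices. Assume $\varepsilon\ge1/n$, since otherwise exhaustive search meets the time bound. Scale the largest weight to $n/\varepsilon$, round down, and delete vertices of weight zero. This loses at most an $\varepsilon$ fraction of the optimum and leaves integer weights in $[1,n^2]$. Set
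$$q=\lceil C\varepsilon^{-1}\log_2 n\rceil,$$
where $C$ is a sufficiently large constant depending on $\kappa$ and $\delta$. We use without comment that $q$ exceeds the fixed multiples of $\log n$ and $\log q$ that arise.

## 3 The Combinatorial Subproblem (*Fusion with a Table*)

Section 3.1 breaks the difference between two solutions into manageable exchanges. Section 3.2 clusters the light vertices without knowing the optimum. Section 3.3 shows that each cluster needs to know only a few heavy vertices.

### 3.1 Exchanges with Few Marked Vertices

The next proof uses the separator procedure of Plotkin, Rao and Smith [12] with vertex costs. See also Dvořák [13] for weighted separators with a few exceptional vertices.

**Lemma 2.** *There is $r_0=q^{O(1)}$ with the following property. Let $A,Z$ be solutions, let $Q\subseteq A\triangle Z$ be a set of marked vertices, and let $\sigma\ge1$. Let $u$ be integer weights in $[1,n^2]$, at most $u^*$ on $A\triangle Z$. Then there are solutions $A_1,\dots,A_m\subseteq A\cup Z$, each differing from $A$ in at most $\sigma r_0$ marked vertices, such that*
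$$\sum_i\big(u(A_i)-u(A)\big)\ \ge\ u(Z)-u(A)-\frac{u(A\triangle Z)+u^*|Q|/\sigma}{q}.\tag{1}$$

*Proof.* Put $h=2\nabla(2q^3)+2$, $\Delta=h(2hq^3+1)$ and $r_0=q^2\Delta$. The bipartite graph $G[A\triangle Z]$ has no $K_h$ as a depth-$2q^3$ minor.

*One split.* Consider a piece $P\subseteq A\triangle Z$ with $p>\sigma r_0$ marked vertices. Give $v\in P$ the cost $c_v=u_v/u(P)+[v\in Q]/p$. Each cost is at least $n^{-3}$, and $c(P)=2$.

Maintain a set $S_0$ and a family of disjoint, pairwise adjacent branch sets, both initially empty. After removing $S_0$ and the branch sets from $G[P]$, let $X$ be the component with more than $p/2$ marked vertices. Stop if there is none. Otherwise discard the branch sets with no neighbor in $X$, which leaves $X$ unchanged, and do one of the following.

- If $G[X]$ has diameter at most $2q^3$, join one vertex of $X$ by shortest paths to a neighbor of each branch set. This vertex and these paths form a new branch set, with radius at most $2q^3$ and at most $2hq^3+1$ vertices. The family can never reach size $h$.
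- Otherwise take two vertices at distance more than $2q^3$ in $G[X]$. Around each, some ball of radius less than $q^3$ has a next layer costing at most $q^{-2}$ times the ball, because $n^{-3}(1+q^{-2})^{q^3}>2$. The two balls are disjoint, so one has at most $p/2$ marked vertices. Add its next layer to $S_0$ and charge that layer to the ball, which leaves $X$ permanently.

Each step shrinks $X$. At the end $c(S_0)\le2/q^2$, and the branch sets have at most $\Delta$ vertices in total. Let $S$ be their union with $S_0$. Group the components of $G[P\setminus S]$ into two sets $X_1,X_2$ with at most $2p/3$ marked vertices each. Replace $P$ by the pieces $X_1\cup S$ and $X_2\cup S$.

Each new piece has at most $3p/4$ marked vertices. Together they have at most $(1+3/q^2)p$ marked vertices and weight at most $(1+2/q^2)u(P)+\Delta u^*$.

*All splits.* Start from $A\triangle Z$ and split while possible. There are at most $q/10$ generations, and $(1+3/q^2)^{q/10}\le1+1/q$. Hence each generation has at most $2|Q|/(\sigma r_0)$ splits. The final pieces $P_1,\dots,P_m$ cover every vertex and every edge of $G[A\triangle Z]$, and
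$$\sum_i u(P_i)-u(A\triangle Z)\le\big(u(A\triangle Z)+u^*|Q|/\sigma\big)/q.\tag{2}$$

Let $Z_i$ be the vertices of $Z\cap P_i$ that lie in no other piece. All their neighbors in $A$ lie in $P_i$, so $A_i=(A\setminus P_i)\cup Z_i$ is a solution. Compare the left side of (1) with $u(Z)-u(A)$. A vertex $v$ lying in $j$ pieces causes a shortfall of at most $(j-1)u_v$. So (2) gives (1). □

**Lemma 3.** *For $X\subseteq V$, the following can be computed in time $n^{O(r_0)}$.*

*(a) A solution $R(X)\subseteq X$ such that every solution $B\subseteq X$ has an at most two-to-one map $\varphi:B\to R(X)$ with $\varphi(b)\in N[b]$.*

*(b) For any given weights $g\ge0$, a solution $I\subseteq X$ with $q\,g(I)\ge g(O)$ for all solutions $O\subseteq X$.*

*Proof.* (a) Let $R=R(X)$ be a solution that cannot be enlarged by changing at most $r_0$ vertices of $X$. For a solution $B\subseteq X$ put $R'=R\cap N[B]$. Apply Lemma 2 to $R$ and $(R\setminus R')\cup B$, with unit weights, all vertices marked, and $\sigma=1$. It gives $|B|-|R'|\le2(|B|+|R'|)/q$, so $|B|\le2|R'|$. This also holds for every subset of $B$, and Hall's theorem provides $\varphi$.

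(b) Ignoring weights below $\max g/(2n)$ loses at most half the optimum. The others form $J=O(\log n)$ dyadic classes. Applying (a) to each class and taking the best result gives ratio $8J\le q$. □

### 3.2 Clustering the Light Vertices

Fix the following parameters, all of which are $q^{O(1)}$:
$$\ell=q^{14},\qquad D=128\,\ell\,\nabla(\ell),\qquad \tau=q^4D,\qquad \rho=q^{26}D.$$
For the rest of Section 3, let $U=U^+\cup U^-$ be nonempty and let $W=\mathrm{opt}(U)$. The *heavy* vertices $U^+$ weigh at least some $\theta\ge1$. The *light* vertices $U^-$ weigh less than $\theta/\rho$. The algorithms do not need to know $W$.

Split $U^-$ into dyadic weight classes, and let $R$ be the union of the solutions from Lemma 3(a) over these fewer than $q$ classes. Put $\pi_v=w_v$ for $v\in R$ and $\pi_v=0$ otherwise. Then $\pi(U^-)\le qW$. Every solution $B\subseteq U^-$ has an *anchor map* $\varphi:B\to R$ with
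$$\varphi(b)\in N[b],\qquad w(\varphi^{-1}(a))\le4\pi_a.\tag{3}$$

For $S\subseteq U^-$, the components of $G[U^-\setminus S]$ are the *clusters* of $S$. The *load* of a vertex in a flow is the total flow on paths containing it.

**Definition 2.** *$S$ is linked if $\pi(S)\le W/q^3$ and there is a mixture $y$ in $U^-$ with the following property. Inside every cluster $K$ with $\pi(K)>0$, one can simultaneously route $\pi_a\pi_{a'}/\pi(K)$ units between all ordered pairs $a,a'\in K$, with load at most $2q^7w_vy_v$ on each vertex $v$. For $a=a'$ the path is a single vertex.*

We find linked sets by the well-linked decomposition method of [14], using the flow-cut theorem for vertex capacities.

**Theorem 3 ([15, 16]).** *Let a graph on at most $n$ vertices have capacities $c\ge0$ and vertex weights $\pi\ge0$, and let $\lambda>0$. In polynomial time one can either route $\lambda\pi_a\pi_{a'}$ between all ordered pairs of distinct vertices with loads at most $c$, or find a partition $(X,S',Y)$ of the vertices with no $X$–$Y$ edge and*
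$$c(S')<O(\log n)\,\lambda\,\pi(X\cup S')\,\pi(Y\cup S').$$

**Lemma 4.** *Given $\pi$ and a mixture $x$ in $U^-$, one can find in polynomial time a linked set $S$ with $\sum_{v\in S}w_vx_v\le W/q^3$.*

*Proof.* Let $c_v=w_vx_v+\pi_v$. Then $c_v=q\,w_vy_v$ for the mixture $y=(x+\mathbf 1_R)/q$. Start with $S=\emptyset$, and apply Theorem 3 to each cluster $K$ with $\pi(K)>0$, using $\lambda=q^{-6}/\pi(K)$.

If a flow is returned, multiply it by $q^6$ and add the one-vertex paths. The loads are at most $q^6c_v+\pi_v\le2q^7w_vy_v$, so $K$ is finished.

Otherwise $S'\neq\emptyset$, since $K$ is connected. Add $S'$ to $S$ and continue with the new clusters. Naming the sides so that $\pi(X)\le\pi(Y)$, we have $c(S')\le q^{-5}\pi(X\cup S')$. Charge this cost to $X\cup S'$ in proportion to $\pi$. A charged vertex either enters $S$ or sees the $\pi$-weight of its cluster halve, so it is charged at most $q$ times. Thus $c(S)\le q^{-4}\pi(U^-)\le W/q^3$. □

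We need $S$ to be cheap for an unknown optimum. We achieve this by the approximate separation idea of [17, 18].

**Lemma 5.** *In time $n^{O(r_0)}$ one can list $(nq)^{O(1)}$ linked sets such that every solution $O\subseteq U^-$ has $w(O\cap S)\le W/q$ for some listed $S$.*

*Proof.* Put $\zeta=1/(4qn^3)$ and $\eta=\zeta^2/2$. Maintain $z\in[0,1]^{U^-}$, initially zero. Each round lists at most one set and produces a vector $g$ with $\|g\|\le n^3$. It then replaces $z$ by $z+\eta n^{-6}g$, clipped to $[0,1]$.

Suppose a solution $O$ has $w(O\cap S)>W/q$ for every set that is ever listed. We will ensure that each round has
$$g\cdot(\mathbf 1_O-z)\ge\eta.\tag{4}$$
Then $\|z-\mathbf 1_O\|^2$ falls by at least $\eta^2n^{-6}$ per round. It starts at most $n$, so running more than $n^7/\eta^2$ rounds rules out such an $O$.

A round begins with the mixture $x=0$ and repeats the following, where $p=\max(z-qx,0)$ coordinatewise.

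1. If $\|p\|\le\zeta$, list the set $S$ that Lemma 4 gives for $x$. End the round with $g$ equal to $w$ on $S$ and zero elsewhere. Then $g\cdot z\le W/q^2+n^3\zeta\le W/(2q)$, which gives (4).
2. Otherwise apply Lemma 3(b) to the weights $p$, obtaining $I$. If $q\,p(I)\le p\cdot z-\|p\|^2/2$, end the round with $g=-p$. Since $p(O)\le q\,p(I)$, (4) holds.
3. Otherwise replace $x$ by $x+s(\mathbf 1_I-x)$, where $s=\zeta^2/(2q^2n)$.

In step 3 we have $q\,p\cdot(\mathbf 1_I-x)>\|p\|^2/2$, because $p\cdot(z-qx)=\|p\|^2$. So $\|p\|^2$ falls by at least $s\zeta^2-s^2q^2n=\zeta^4/(4q^2n)$. Each round therefore ends after $(nq)^{O(1)}$ steps. Apart from clipping, all updates are affine with fixed rational coefficients, so bit lengths remain polynomial. □

### 3.3 Short Contexts Suffice

A *context* is a set $T\subseteq U^+$ with $|T|\le\tau$. A *table* for $S$ assigns a solution $B(K,T)\subseteq K\setminus N(T)$ to every cluster $K$ and context $T$. The next lemma holds for every table, however its entries were chosen.

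**Lemma 6.** *Fix a linked set $S$, a table for $S$, and a solution $Q\subseteq U^+$. There are contexts $T_K\subseteq Q$ such that $B=\bigcup_K B(K,T_K)$ satisfies $w(B\cap N(Q))\le W/q$.*

*Proof.* Suppose not. We construct a bipartite induced subgraph with a dense shallow minor. Sampling paths from a flow to obtain an induced minor is a known device; see [19].

*Step 1: collect conflicts.* Start with empty contexts and perform $\tau$ rounds. In round $i$, let $B^i$ be the union of the table entries for the current contexts. This is a solution; fix an anchor map $\varphi$ for it. For each $b\in B^i\cap N(Q)$ whose anchor $a=\varphi(b)$ is outside $S$, choose a neighbor $t\in Q$ of $b$. Create a *record* $(i,t,b,a)$ of weight $w_b$, and call $t$ its *blocker*. The vertices $a$ and $b$ lie in the same cluster.

After each round, add $t$ to $T_K$ if its records in $K$ so far weigh more than $4\pi(K)$. It then receives no further records in $K$. By (3), one round creates weight at most $4\pi(K)$ in $K$. Hence $|T_K|\le\tau$ throughout, and each blocker receives total weight at most $8\pi(K)$ in $K$.

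Give each record the mass $\mu=w_b/\tau$. By our supposition and (3), the total mass is at least $W/q-4\pi(S)\ge W/(2q)$. Let $x'$ be the average of the vectors $\mathbf 1_{B^i}$, which is a mixture. The masses with a given anchor $a$, a given vertex $b$, and a given blocker and cluster satisfy
$$\mu(a)\le4\pi_a,\qquad \mu(b)\le w_bx'_b,\qquad \mu(t,K)\le8\pi(K)/\tau.\tag{5}$$

*Step 2: regularize.* Delete the records of blockers whose mass is below $\theta/(4q)$. Since $|Q|\le W/\theta$, mass at least $W/(4q)$ remains. The remaining blockers have masses between $\theta/(4q)$ and $4qW$, which span at most $q$ dyadic classes. Keep the class $Q'$ of largest total mass $M_0$. Its blockers have masses in some interval $[m,2m)$ with $m\ge\theta/(4q)$, and $M_0\ge W/(4q^2)$.

Next delete the records in each cluster $K$ whose remaining mass is below $\pi(K)/(8q^3)$. This loses at most $W/(8q^2)\le M_0/2$. From now on $\mu$ denotes what is left, and $M$ is its total. The bounds (5) still hold, and
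$$M\ge\frac{W}{8q^2},\qquad |Q'|\le\frac{2M}{m},\qquad \mu(K)\ge\frac{\pi(K)}{8q^3}\ \text{ whenever }\mu(K)>0.\tag{6}$$

*Step 3: form links.* Give each ordered pair of records $\xi=(i,t,b,a)$ and $\xi'=(i',t',b',a')$ in a cluster $K$ the mass $\mu(\xi)\mu(\xi')/\mu(K)$. Distribute this mass over the $a$–$a'$ paths in proportion to the flow of Definition 2. Such a path together with $b$ and $b'$ is a *link* with *ends* $t,t'$. It is a connected set of light vertices adjacent to both ends. We obtain a measure $\nu$ on links, of total mass $M$.

By (5) and (6), the mass between anchors $a,a'$ is at most $128q^3\pi_a\pi_{a'}/\pi(K)$. So the mass $\nu_v$ of links containing $v$ satisfies
$$\nu_v\le w_v(256q^{10}y_v+2x'_v)=q^{11}w_v\bar y_v,\tag{7}$$
where $\bar y=(256q^{10}y+2x')/q^{11}$ is a mixture.

Also $\mu(t',K)/\mu(K)\le64q^3/\tau$. Thus links with equal ends have mass at most $64q^3M/\tau$. Links with any given unordered pair of ends have mass at most $256q^3m/\tau$.

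From (6), (7) and Lemma 1,
$$\sum_v\nu_v\le8q^{13}M,\qquad \sum_v\nu_v\,|N(v)\cap Q|\le16d\,q^{13}M.$$
The second bound uses $\min(w_v,w_t)=w_v$ for light $v$ and heavy $t$. Call a link *good* if it has distinct ends, at most $\ell$ vertices, and at most $\ell$ neighbors in $Q$. As $\ell=q^{14}$, Markov's inequality shows that good links have mass at least $M/2$.

*Step 4: sample links.* Draw good links by a Poisson process of intensity $\lambda\nu$, where $\lambda=D/m\le4qD/\theta$. The expected number of draws is at least $\lambda M/2$.

The expected number of ordered pairs of draws with the same unordered ends is at most
$$\lambda^2M\cdot256q^3m/\tau\le\lambda M/8.$$
Say that two links *touch* if they share a vertex or are joined by an edge. Light weights are below $\theta/\rho$. So by (7) and Lemma 1, the expected number of ordered touching pairs is at most
$$\lambda^2\sum_{u=v\text{ or }u\sim v}\nu_u\nu_v\ \le\ \lambda^2q^{22}\frac\theta\rho(1+2d)W\ \le\ \lambda M\,\frac{32(1+2d)q^{25}D}{\rho}\ \le\ \frac{\lambda M}8 .$$
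Remove the first member of each pair of either kind. In some outcome, at least $\lambda M/4\ge D|Q'|/8$ links remain. No two of them touch or have the same pair of ends. For each, fix a shortest path between its ends whose interior lies in the link.

*Step 5: make the graph induced and bipartite.* Keep each vertex of $Q'$ independently with probability $p=1/(2\ell)$, and color it with one of two colors at random. Keep a path if its ends are kept, no other neighbor of its link in $Q'$ is kept, and the colors of its ends extend to a proper two-coloring of the path. This happens with probability at least $p^2/4$.

The expected number of kept paths is at least $p^2D|Q'|/32=2\nabla(\ell)\,p|Q'|$. So in some outcome there are more than $\nabla(\ell)$ times as many kept paths as kept vertices of $Q'$.

Since $Q'$ is independent, the kept paths and vertices form an induced subgraph of $G$, and it is properly two-colored. Contract the interior of each path into one of its ends. The result is a depth-$\ell$ minor that violates Theorem 2. □

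## 4 Maximizing $w$ with Fusion and Recursion

We first create gaps between weights by a standard shifting argument, used for matchings in [20]. Let $k=\lceil1/\varepsilon\rceil$. For a residue $s$ modulo $k$, delete the vertices with $\lfloor\log_\rho w_v\rfloor\equiv s$. We try every $s$; one of them loses at most an $\varepsilon$ fraction of the optimum.

The remaining weights form at most $3\log_2n$ nonempty *bands*. Weights within a band differ by a factor of at most $\rho^k$. Weights in different bands differ by a factor of more than $\rho$. Put $r=\rho^kr_0$.

A move proposes a solution $Y\subseteq U^+$ as the new heavy part. It then fuses each cluster of the current solution with every table entry for that cluster.

```
MOVE(A, Y)
1  for each cluster K do
2      C_K := the heaviest of FUSE((A ∩ K) \ N(Y), B(K,T) \ N(Y))
              over all contexts T
3  return Y together with all the sets C_K
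```

```
SOLVE(U)
1  if U is empty then return {}
2  U+ := vertices of U in its heaviest band;   U- := U \ U+
3  for each linked set S listed by Lemma 5 do
4      B(K,T) := SOLVE(K \ N(T)) for all clusters K and contexts T
5      A := {}
6      while some solution Y ⊆ U+ with |Y △ (A ∩ U+)| ≤ r
             has w(MOVE(A,Y)) > w(A) do
7          A := MOVE(A,Y)
8  return the heaviest A found
```

Distinct clusters are non-adjacent, so MOVE always returns a solution in $U\setminus S$.

**Lemma 7.** *If $U$ meets at most $j$ bands, then SOLVE$(U)$ has weight at least $(1-6j/q)\,\mathrm{opt}(U)$.*

*Proof.* We use induction on $j$; the case $j=0$ is trivial. Let $O$ be optimal in $U$, with weight $W$. Let $\theta$ be the smallest weight in $U^+$ and put $Q=O\cap U^+$. By Lemma 5, some listed $S$ has $w(O\cap S)\le W/q$. Let $A$ be the final solution for this $S$.

Take contexts $T_K\subseteq Q$ and their union of entries $B$ from Lemma 6, and put $Z=Q\cup(B\setminus N(Q))$. This is a solution. Since $O\cap K\subseteq K\setminus N(T_K)$, induction gives $w(B(K,T_K))\ge(1-6(j-1)/q)\,w(O\cap K)$. Therefore
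$$w(Z)\ge\Big(1-\frac{6(j-1)}q\Big)W-\frac{2W}q.\tag{8}$$

Apply Lemma 2 to $A$ and $Z$ with weights $w$, marking the heavy vertices of $A\triangle Z$ and taking $\sigma=\rho^k$. There are at most $2W/\theta$ marked vertices, all weights are at most $\rho^k\theta$, and $w(A\triangle Z)\le2W$. Hence
$$\sum_i\big(w(A_i)-w(A)\big)\ge w(Z)-w(A)-\frac{4W}q.\tag{9}$$

Fix $i$. Line 6 examines $Y=A_i\cap U^+$. For each cluster $K$, the set $A_i\cap K$ is a solution inside $\big((A\cap K)\cup B(K,T_K)\big)\setminus N(Y)$. Fusion is exact, so $w(C_K)\ge w(A_i\cap K)$. Thus MOVE$(A,Y)$ weighs at least $w(A_i)$. The loop has stopped, so $w(A_i)\le w(A)$.

The left side of (9) is therefore at most zero. Combining this with (8) proves the lemma. □

*Proof of Theorem 1.* Rounding and shifting each lose at most an $\varepsilon$ fraction. Lemma 7 loses a fraction of at most $18\log_2n/q\le\varepsilon$.

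One call of SOLVE makes $n^{O(\tau)}$ recursive calls, and the recursion has depth $O(\log n)$. Weights are integers of total at most $n^3$, so each while loop makes at most $n^3$ improvements. The work in one call, apart from recursion, is $n^{O(r+\tau)}$. The total is $n^{O(r+\tau\log n)}=n^{q^{O(1/\varepsilon)}}$. □

**Non-bipartite Vertex-Cover.** On pair-separable graphs, the factor 2 cited in [1] can be replaced by $1+\varepsilon$.

**Corollary 1.** *On $(\kappa,\delta)$-pair-separable graphs, a $(1+\varepsilon)$-approximate minimum-weighted vertex-cover can be found within the time bound of Theorem 1.*

*Proof.* The Nemhauser–Trotter reduction [21] preserves approximation ratios and leaves an induced subgraph $G[U]$ in which every cover weighs at least $w(U)/2$. This subgraph is pair-separable, and $\mathrm{opt}(U)$ is at most the weight of its minimum cover. The complement of the solution from Theorem 1 exceeds that minimum by at most $\varepsilon\,\mathrm{opt}(U)$. □

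**Excluded Induced Subdivisions.** Let $\mathcal C(H,t)$ be the class of graphs with no induced $K_{t,t}$ and no induced subdivision of $H$.

**Corollary 2.** *Fix a graph $H$ and $t\ge2$. If $H$ has maximum degree at most three, then weighted independent set and weighted vertex-cover have a QPTAS on $\mathcal C(H,t)$. Otherwise neither has one, unless NP has quasi-polynomial-time algorithms.*

*Proof.* Let $H$ be subcubic. It is an induced subgraph of a cubic graph, and excluding that graph instead only enlarges the class. So assume $H$ is cubic. Let $F$ be a bipartite graph in $\mathcal C(H,t)$, and let $H'$ be $H$ with every edge subdivided twice.

We claim that $H'$ is not an induced minor of $F$. Suppose it is, and let $X_u$ be the branch set of $u\in V(H)$. For each edge $uv$ of $H$, take a shortest path from $N(X_u)$ to $N(X_v)$ within the branch sets of its two subdividing vertices. It has at least two vertices. Only its first vertex has neighbors in $X_u$, and only its last has neighbors in $X_v$.

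Let $p_1,p_2,p_3$ be the three path ends next to $X_u$. The connected, triangle-free graph $F[X_u\cup\{p_1,p_2,p_3\}]$ has an induced tree containing them; we recall the known argument (see [22]). Take a shortest $p_1$–$p_2$ path $P$. If $p_3\notin P$, add a shortest path from $p_3$ to $P$. Its last vertex outside $P$ has either one neighbor on $P$, or two with a single vertex between them. In the second case, delete that middle vertex.

Choose a minimal such tree for each $u$. These trees and the paths between them induce a subdivision of $H$, a contradiction. This proves the claim.

By [19], graphs with $e$ edges that exclude a fixed induced minor have balanced separators of size $O(\sqrt e+1)$. By [23], graphs with no $K_{t,t}$ subgraph and no induced subdivision of $H$ have bounded average degree. In a bipartite graph, every $K_{t,t}$ subgraph is induced. So $F$ has a balanced separator of size $O(\sqrt{|V(F)|})$. Thus $\mathcal C(H,t)$ is $(\kappa,1/2)$-pair-separable for some $\kappa$, and Theorem 1 and Corollary 1 apply.

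If $H$ has a vertex of degree at least four, then $\mathcal C(H,t)$ contains every cubic graph with all edges subdivided twice. Both problems are APX-hard on cubic graphs [24]. The subdivision adds exactly the number of edges to each optimum, and that number is within a constant factor of the optimum. So a constant hardness gap remains. □

A *theta* is a subdivision of $K_{2,3}$. Graphs with no induced theta lie in $\mathcal C(K_{2,3},3)$, so Corollary 2 covers them. It also covers $\mathcal C(K_{3,3},3)$, which contains all planar graphs and all line graphs. On that class exact optimization is NP-hard, and small separators need not exist.

## 5 Conclusion

Small separators in fusion graphs suffice for a quasi-polynomial approximation scheme for weighted independent set and weighted vertex-cover. No separator of the whole instance is needed. Exact fusion of two solutions is the step that lets approximate recursive answers be used inside local search.

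We have not obtained polynomial running time. It also remains open whether large induced bicliques can be allowed in Corollary 2, and whether an assumption on pairs of solutions gives a similar scheme for the full facility location objective of [1].
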